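\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\XX{\mathbb{X}}
\def\BB{\mathbb{B}}
\def\fq{\mathfrak{q}}
\def\fu{\mathfrak{u}}
\def\CC{\mathcal{C}}
\def\CR{\mathcal{R}}
\def\CS{\mathcal{S}}
\def\CL{\mathcal{L}}
\def\SH{\mathscr{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Hierarchical Species Sampling Model with\\ Universally Near-Optimal Prior Mass Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchical species sampling model is specified by a base measure and two exchangeable partition probability functions. We exhibit one partition function, free of tuning parameters, whose use at both levels gives nearly the best prior mass rate in the whole class. For every base measure, every mixture kernel and all true densities, its Hellinger prior mass exponent is at most a fixed power of $\log n$ times the sum of the number of groups and the smallest exponent attainable with that base measure. Here $n$ is the total sample size, and the competing model may be tailored to the truth. Under a moment condition on the ratios of the true densities to the prior predictive, a bound of the same form holds for the cumulative predictive risk and for the risk of a tempered posterior. These results follow from a comparison of small ball probabilities in separable Banach spaces. One logarithmic factor is unavoidable. In contrast, every model with a Gibbs-type bottom level, including the hierarchical Dirichlet, Pitman--Yor and Gnedin processes, loses a power of $n$ in predictive risk on an explicit sequence of problems.
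\end{abstract}

\section{Introduction}

When observations come in groups, a hierarchy of random probability measures lets the groups share mixture components while keeping their own weights. The best known example is the Hierarchical Dirichlet Process of Teh et al.\ (2006), later extended to Pitman--Yor processes (Teh, 2006) and to normalized random measures (Camerlenghi et al., 2019). Bassetti, Casarin and Rossini (2018) placed these priors in a single class, the Hierarchical Species Sampling Models (HSSM):
\begin{equation}\label{hssm}
\begin{split}
p_i\mid p_0&\stackrel{iid}{\sim}SSrp(\fq,p_0),\qquad i=1,\dots,I,\\
p_0&\sim SSrp(\fq_0,H_0).
\end{split}
\end{equation}
Here $SSrp(\fq,H)$ is the law of a species sampling random probability with exchangeable partition probability function (EPPF) $\fq$ and base measure $H$. The observations of group $i$ have density $f_{p_i}=\int f(\cdot|z)p_i(dz)$ for some kernel $f$.

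Since $\fq$ and $\fq_0$ are arbitrary, the user has two infinite-dimensional choices to make. Bassetti et al.\ (2018) compare seven HSSMs on simulated data and find no uniform winner. They recommend adapting the model to the application, checking sensitivity over the class, or averaging. This raises the question of whether one member of the class can be nearly as good as all the others on every problem.

In this paper we show that, for prior mass rates, it can. Use at both levels the EPPF of
\begin{equation}\label{univ}
p=W_0H+\sum_{b\ge1}\frac{W_b}{\nu_b}\sum_{j=1}^{\nu_b}\delta_{Z_{b,j}},\qquad Z_{b,j}\stackrel{iid}{\sim}H,
\end{equation}
where $W_0,W_1,\dots$ come from uniform stick-breaking and the $\nu_b$ are i.i.d.\ with $\P\{\nu_b=m\}=1/(m(m+1))$. Call the resulting prior $Q^*$. Suppose that group $i$ has $n_i$ observations with true density $g_i$, and set $n=\sum_in_i$. The prior mass exponent of a prior $Q$ is
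\[
\CC(Q)=-\log\int\exp\Big\{-\sum_{i=1}^In_ih^2(g_i,f_{p_i})\Big\}\,dQ,
\]
with $h$ the Hellinger distance. We prove that, for an absolute constant $c_1$ and all $n\ge3$,
\begin{equation}\label{main}
\CC(Q^*)\le(\log n)^{c_1}\Big(I+\inf_Q\CC(Q)\Big),
\end{equation}
where the infimum runs over all HSSMs with the same $H_0$. No regularity is required of the kernel, the base measure or the true densities. The number of groups may grow with $n$, and the competitor may depend on $n$ and on the truth. Under a moment condition on $g_i/f_{H_0}$, a bound of the same form holds for the cumulative Kullback--Leibler risk of ordinary Bayesian prediction, and for the Hellinger risk of the posterior based on the square root of the likelihood.

We also show that the familiar models lack this property. On an explicit sequence of problems, every HSSM with a Gibbs-type bottom level has cumulative predictive risk linear in $n$, whereas that of $Q^*$ is at most $n^{1/4}$ times a power of $\log n$. This covers all seven models compared by Bassetti et al.\ (2018).

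The role of prior mass is classical, both for posterior contraction (Ghosal et al., 2000) and for prediction and tempered posteriors (Barron, 1999; Zhang, 2006; Bhattacharya et al., 2019). For mixtures it has been estimated for particular priors, kernels and smoothness classes. See Shen et al.\ (2013) for the Dirichlet process, Scricciolo (2014) for the Pitman--Yor and normalized inverse Gaussian processes, and Nguyen (2016) and Catalano et al.\ (2022) for hierarchical models. The universal priors of Cannella et al.\ (2026) adapt to all mixing distributions on a bounded interval in a given empirical Bayes problem. We know of no earlier comparison with all species sampling priors that is uniform in the kernel and in the truth, even for $I=1$. The usual argument for model averaging does not provide one. By the lower bound for patterns of Orlitsky et al.\ (2004), no EPPF dominates all the others, on partitions of $n$ objects, within a factor $\exp\{o(n^{1/3})\}$.

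Section \ref{S2} recalls species sampling models and fixes the measures of performance. Section \ref{S3} defines $Q^*$ and states the comparison of small ball probabilities. Section \ref{S4} derives the statistical bounds, and Section \ref{S5} compares $Q^*$ with the standard models. All proofs are in the Appendix.

\section{Background material}\label{S2}

\subsection{Species sampling models and their hierarchies}

Let $\XX$ be a Polish space and $H$ a probability measure on it, possibly with atoms. A \emph{weight sequence} is a sequence $q=(q_j)_{j\ge0}$ of non-negative numbers with sum one. The random probability built from $q$ and $H$ is
\begin{equation}\label{ssrp}
p=q_0H+\sum_{j\ge1}q_j\delta_{Z_j},\qquad Z_j\stackrel{iid}{\sim}H .
\end{equation}
The term $q_0H$ is called \emph{dust}. In the restaurant metaphor, each customer sits at table $j\ge1$ with probability $q_j$, and alone at a new table with probability $q_0$. By Kingman's correspondence every EPPF $\fq$ arises in this way from a random $q$ (Pitman, 2006, Chapter 2). We write $SSrp(\fq,H)$ for the law of \eqref{ssrp}, with $q$ independent of the $Z_j$. The EPPF is \emph{proper} if $q_0=0$ almost surely. Bassetti et al.\ (2018) work with proper EPPFs, while we allow dust.

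\begin{example}[Gibbs-type partitions]
An EPPF is of Gibbs type with index $\sigma\in(-\infty,1)$ if
\[
\fq(m_1,\dots,m_t)=V_{m,t}\prod_{j=1}^t(1-\sigma)_{m_j-1},\qquad m=m_1+\dots+m_t,
\]
where $(\cdot)_k$ is the rising factorial (Gnedin and Pitman, 2006). This class contains the Dirichlet and Pitman--Yor processes, mixtures of finite mixtures with a fixed Dirichlet parameter, and the model of Gnedin (2010).
\end{example}

Our competitors form a somewhat larger class than \eqref{hssm}.

\begin{definition}\label{defH}
$\SH(H_0)$ is the set of laws of $(p_1,\dots,p_I)$ obtained as follows. Draw weight sequences $\beta,q_1,\dots,q_I$ from any joint law. Given these, build $p_0$ from $\beta$ and $H_0$. Given also $p_0$, build the $p_i$ independently from $q_i$ and $p_0$.
\end{definition}

Thus $\SH(H_0)$ contains all HSSMs with base measure $H_0$, their versions with group-specific EPPFs or with hyperpriors on the EPPFs, and all averages of these.

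\subsection{Prior mass and risk}

Let $f(y|z)$ be a jointly measurable family of densities with respect to a $\sigma$-finite measure on a Polish space. The data $Y_{i,j}$, $i\le I$, $j\le n_i$, are independent, and $Y_{i,j}$ has density $g_i$. We assume $n_i\ge1$ and $n=\sum_in_i\ge3$. The $g_i$ need not be mixtures of the kernel. Put $h^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$ and
\[
\Delta=\sum_{i=1}^In_ih^2(g_i,f_{p_i}),\qquad \CL=\prod_{i,j}\frac{f_{p_i}(Y_{i,j})}{g_i(Y_{i,j})}.
\]
For a prior $Q$ on $(p_1,\dots,p_I)$, let $Q_t(\cdot|Y)$ be the probability proportional to $\CL^t\,dQ$. With $\E$ denoting expectation under the true densities, define
\[
\CC(Q)=-\log\int e^{-\Delta}dQ,\qquad
\CR(Q)=-\E\log\int\CL\,dQ,\qquad
\CS_t(Q)=\E\int\Delta\,dQ_t(\cdot|Y).
\]
By the chain rule, $\CR(Q)$ is the \emph{cumulative predictive risk}. It is the sum, over the observations in any fixed order, of the expected Kullback--Leibler divergence between the true density and the current Bayesian predictive density. The ratio $\CS_1(Q)/n$ is the average squared Hellinger risk of the ordinary posterior. We set $\CS_t(Q)=\infty$ if $\CR(Q)=\infty$.

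\begin{proposition}\label{P1}
For every prior $Q$:
\begin{itemize}
\item[(i)] if $Q\{\Delta\le r\}\ge e^{-r}$ then $\CC(Q)\le2r$, and the former inequality holds for $r=\CC(Q)+1$;
\item[(ii)] $\CC(Q)\le\CR(Q)+\CS_1(Q)$.
\end{itemize}
\end{proposition}

These facts are elementary. By (i), $\sqrt{\CC(Q)/n}$ is essentially the rate in the prior mass condition of Ghosal et al.\ (2000), with Hellinger balls in place of the smaller Kullback--Leibler balls. By (ii), a prior that both predicts well and has small posterior risk has a small exponent.

\section{A universal Hierarchical Species Sampling Model}\label{S3}

\subsection{Definition and Chinese Restaurant Franchise}

\begin{definition}
Let $W_b=U_b\prod_{b'<b}(1-U_{b'})$, $b\ge0$, with $U_b$ i.i.d.\ uniform on $(0,1)$. Independently, let $\nu_b$, $b\ge0$, be i.i.d.\ with $\P\{\nu_b=m\}=1/(m(m+1))$ for $m\ge1$. Denote by $\fu$ the EPPF of the weights in \eqref{univ}. Denote by $\fu'$ the proper EPPF obtained when $W_0$ is also divided into $\nu_0$ equal weights. The priors $Q^*$ and $Q'$ are given by \eqref{hssm} with $\fq=\fq_0=\fu$ and with $\fq=\fq_0=\fu'$, respectively.
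\end{definition}

We call the indices $b$ \emph{rooms}. The room weights are those of a Dirichlet process whose parameter has a unit atom at room $0$ and a diffuse part of unit mass. Hence, if $m$ customers are seated and $m_b$ of them are in room $b$, the next one enters room $0$, an occupied room $b\ge1$, or a new room, with probabilities
\[
\frac{m_0+1}{m+2},\qquad\frac{m_b}{m+2},\qquad\frac1{m+2}.
\]
In room $b\ge1$ the customer picks one of $\nu_b$ tables uniformly. In room $0$ everybody sits alone, as in the non-social room of the contaminated priors of Camerlenghi et al.\ (2021). The occupied tables of all restaurants are then grouped into dishes by the same rule.

\subsection{Comparison of small ball probabilities}

\begin{theorem}\label{T1}
There is an absolute constant $c$ with the following property. Let $N\ge3$, $I\le N$ and $0\le R\le N$. Let $\BB$ be a real separable Banach space, let $x\in\BB$, and let $\psi_1,\dots,\psi_I:\XX\to\BB$ be measurable with $\sup_z\|\psi_i(z)\|\le N$. Put
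\[
X=\sum_{i=1}^I\int\psi_i\,dp_i,\qquad A=(\log N)^c .
\]
If some $Q\in\SH(H_0)$ satisfies $Q\{\|X-x\|\le1\}\ge e^{-R}$, then
\[
Q^*\big\{\|X-x\|\le A,\ \ p_i\ge N^{-c}H_0\text{ for all }i\big\}\ge e^{-A(R+I)} .
\]
\end{theorem}

The competitor may use far more than $A(R+I)$ distinct weights, so $Q^*$ cannot afford to guess them. The proof changes the weights instead. Writing each weight in base two splits an atom into pieces whose sizes are powers of two. Pieces of equal size fill one room, so few rooms are needed.

The difficulty is that the pieces of an atom share a location, whereas under $Q^*$ their locations are independent. We show that, on an event of probability $e^{-R}$ that confines a sum of independent vectors to a ball, any given partial sum is mostly confined to about $e^R$ balls. The contribution of each binary digit can therefore be fixed at small cost, and the digits can then be resampled independently.

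At the top level there is a second difficulty. Splitting a dish divides its tables at random among the pieces, and this adds noise. We control the noise by a rounding argument, which adapts the partial colouring method of Beck (1981) and the digit-by-digit rounding of Lov\'asz et al.\ (1986). This step is what makes the bound additive in $I$, so that the cost of the structure shared by the groups is paid only once.

\section{Prior mass and risk bounds}\label{S4}

Set $\CC_{\min}=\inf\{\CC(Q):Q\in\SH(H_0)\}$.

\begin{theorem}\label{T2}
There is an absolute constant $c_1$ such that the following holds for all $H_0$, $f$, $I$, $n_i$ and $g_i$ as in Section \ref{S2}.
\begin{itemize}
\item[(i)] $\CC(Q^*)\le(\log n)^{c_1}(I+\CC_{\min})$.
\item[(ii)] Assume that, for some $a\in(0,1]$,
\begin{equation}\label{W}
\int g_i\,(g_i/f_{H_0})^a\le n,\qquad i=1,\dots,I .
\end{equation}
Then each of $\CR(Q^*)$, $\CR(Q')$ and $\CS_{1/2}(Q^*)$ is at most
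\[
\frac{(\log n)^{c_1}}{a}(I+\CC_{\min})\ \le\ \frac{(\log n)^{c_1}}{a}\Big(I+\inf_{Q\in\SH(H_0)}\{\CR(Q)+\CS_1(Q)\}\Big).
\]
\end{itemize}
\end{theorem}

Condition \eqref{W} does not involve the EPPFs. For fixed densities it holds for all large $n$ as soon as the integrals are finite for one $a>0$.

The class $\SH(H_0)$ contains both complete pooling and independent groups. For a density $g$, let
\[
\CC_m(g)=\inf_{\fq}\Big\{-\log\int e^{-mh^2(g,f_p)}\,SSrp(\fq,H_0)(dp)\Big\}
\]
be the best exponent for a single sample of size $m$.

\begin{corollary}\label{C1}
In Theorem \ref{T2} one has
\[
\CC_{\min}\le\min\Big\{\sum_{i=1}^I\CC_{n_i}(g_i),\ \ 2\inf_g\Big[\CC_n(g)+\sum_{i=1}^In_ih^2(g_i,g)\Big]\Big\}.
\]
\end{corollary}

Thus $Q^*$ inherits, up to the losses in Theorem \ref{T2}, every prior mass rate proved for a species sampling mixture with the same kernel and base measure. When the groups are close to one another, it inherits the rate at the pooled sample size.

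\begin{remark}
Part (i) persists if the kernel or $H_0$ depends on a hyperparameter, such as a common bandwidth, that has the same prior in both models. For each value of the hyperparameter, (i) gives $e^{-\CC(Q^*)}\ge e^{-AI}(e^{-\CC(Q)})^A$ with $A=(\log n)^{c_1}\ge1$. By Jensen's inequality this survives integration.
\end{remark}

The factor in \eqref{main} cannot be made $o(\log n)$ by any choice of prior.

\begin{proposition}\label{P2}
Let $I=1$, $\XX=\{0,1\}$, $f(y|z)=\mathbf 1\{y=z\}$ and $H_0$ uniform. Then $\CC_{\min}\le\log4$ for every $g_1$, while every prior $Q$ has $\CC(Q)\ge\frac12\log n-\log2$ for some $g_1$.
\end{proposition}

\section{Illustrations}\label{S5}

In this section $\XX$ is countable, $f(y|z)=\mathbf 1\{y=z\}$, and every group has $m$ observations. We say that $Q$ \emph{has bottom level} $\fq$ if the $p_i$ are i.i.d.\ $SSrp(\fq,p_0)$ given a random probability $p_0$. The law of $p_0$ is unrestricted and may depend on the truth.

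\subsection{Common and group-specific components}

As in the second experiment of Bassetti et al.\ (2018), each group mixes a common part with a component of its own. Here the common part is spread over many species.

\begin{proposition}\label{P3}
Let $I=m^3$, $\XX=\{1,\dots,I\}$ and $H_0$ uniform. Let $g_i=(g+\delta_i)/2$, where $g$ is any probability vector with entries in $[1/(2I),2/I]$. For all large $m$,
\[
\CR(Q^*)\le 3I(\log n)^{c_1+1}.
\]
For every $\sigma<1$ there is $c_\sigma>0$ such that, for all large $m$, every $Q$ with a Gibbs-type bottom level of index $\sigma$ satisfies $\CR(Q)\ge c_\sigma Im$.
\end{proposition}

\subsection{Identical groups with a power law}

The hierarchical Dirichlet and Pitman--Yor processes also lose a polynomial factor on a fixed problem in which all the groups coincide.

\begin{proposition}\label{P4}
Let $\XX=\{1,2,\dots\}$, $H_0(y)=1/(y(y+1))$, and $g_i(y)=g(y)\propto y^{-1/\alpha}$ for all $i$, with $0<\alpha<1$. Let $Q$ have a Pitman--Yor bottom level with parameters $0\le\sigma<1$ and $\theta>-\sigma$. There are positive constants such that, for all large $m$ and all $I$,
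\[
\CR(Q^*)\le C_\alpha(\log n)^{c_1+1}\big(I+(Im)^\alpha\big),\qquad \CR(Q)\ge c_{\alpha,\sigma,\theta}\,Im^\alpha .
\]
\end{proposition}

Under $Q$ the risk per group stays at least of order $m^\alpha$, however many identical groups are observed. Under $Q^*$ it is polylogarithmic in $n$ once $I\ge m^{\alpha/(1-\alpha)}$.

\section{Conclusions}

For a given kernel and base measure, one explicit HSSM attains the best prior mass exponent in the class, up to a polylogarithmic factor and an additive term for the number of groups. Further polynomial gains in this exponent, beyond that term, must come from the kernel, from the base measure, or from leaving the class.

We have not optimized the power of the logarithm. Our risk bounds concern ordinary Bayesian prediction and a tempered posterior. We do not prove contraction of the ordinary posterior of $Q^*$, and we make no claim about recovering the number of clusters. It remains open whether $\CS_1(Q)$ can be dropped from the last bound of Theorem \ref{T2}.

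\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barron, A.~R. (1999). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}, 27--52.

Bassetti, F., Casarin, R., and Rossini, L. (2018). Hierarchical species sampling models. arXiv:1803.05793. Published in \emph{Bayesian Anal.}, 15:809--838, 2020.

Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica}, 1:319--325.

Bhattacharya, A., Pati, D., and Yang, Y. (2019). Bayesian fractional posteriors. \emph{Ann. Statist.}, 47:39--66.

Camerlenghi, F., Corradin, R., and Ongaro, A. (2021). Contaminated Gibbs-type priors. arXiv:2108.11997.

Camerlenghi, F., Lijoi, A., Orbanz, P., and Pr\"unster, I. (2019). Distribution theory for hierarchical processes. \emph{Ann. Statist.}, 47:67--92.

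Cannella, N., Teh, A., Han, Y., and Polyanskiy, Y. (2026). Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136.

Catalano, M., De Blasi, P., Lijoi, A., and Pr\"unster, I. (2022). Posterior asymptotics for boosted hierarchical Dirichlet process mixtures. \emph{J. Mach. Learn. Res.}, 23(80).

Ghosal, S., Ghosh, J.~K., and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.}, 28:500--531.

Gnedin, A. (2010). A species sampling model with finitely many types. \emph{Electron. Commun. Probab.}, 15:79--88.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. \emph{J. Math. Sci.}, 138:5674--5685.

Lov\'asz, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7:151--160.

Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. \emph{Bernoulli}, 22:1535--1571.

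Orlitsky, A., Santhanam, N.~P., and Zhang, J. (2004). Universal compression of memoryless sources over unknown alphabets. \emph{IEEE Trans. Inform. Theory}, 50:1469--1481.

Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Springer.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.}, 25:855--900.

Scricciolo, C. (2014). Adaptive Bayesian density estimation in $L^p$-metrics with Pitman--Yor or normalized inverse-Gaussian process kernel mixtures. \emph{Bayesian Anal.}, 9:475--520.

Shen, W., Tokdar, S.~T., and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika}, 100:623--640.

Teh, Y.~W. (2006). A hierarchical Bayesian language model based on Pitman--Yor processes. In \emph{Proceedings of COLING/ACL}, 985--992.

Teh, Y.~W., Jordan, M.~I., Beal, M.~J., and Blei, D.~M. (2006). Hierarchical Dirichlet processes. \emph{J. Amer. Statist. Assoc.}, 101:1566--1581.

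Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23:339--362.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34:2180--2210.
\par}

\appendix
\section{Proofs}

\subsection{Proofs of the results in Section \ref{S2}}

\begin{proof}[Proof of Proposition \ref{P1}]
Part (i) follows from
\[
e^{-r}Q\{\Delta\le r\}\le e^{-\CC(Q)}\le Q\{\Delta\le r\}+e^{-r}.
\]
For (ii), assume $\CR(Q)<\infty$. Since $\E\CL\le1$, two applications of Jensen's inequality give
\[
e^{-\CC(Q)}\ge\E\int e^{-\Delta}\CL\,dQ
=\E\Big[\int\CL\,dQ\int e^{-\Delta}dQ_1(\cdot|Y)\Big]\ge e^{-\CR(Q)-\CS_1(Q)} .\qedhere
\]
\end{proof}

\subsection{Proofs of the results in Section \ref{S3}}

We need four lemmas. All vectors lie in $\BB$, balls are closed, and $r>0$.

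\begin{lemma}[Averaging]\label{L1}
Let $X=\bar X+\sum_kU_k$, with $\bar X$ measurable with respect to a $\sigma$-field $\mathcal F$. Suppose that, given $\mathcal F$, the $U_k$ are independent and centred. Suppose also that $\|U_k\|\le u_k$ for constants with $\sum u_k<\infty$ and $\sum u_k^2\le v$. Then
\[
\P\{\|\bar X-x\|\le r+1\}\ge\P\{\|X-x\|\le r\}-e^{-1/(2v)}.
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal F$ and suppose $\|\bar X-x\|>r+1$. Take a linear functional $F$ of norm one with $F(\bar X-x)>r+1$. Then $\|X-x\|\le r$ forces $\sum_kF(U_k)<-1$. By Hoeffding's inequality this has conditional probability at most $e^{-1/(2v)}$.
\end{proof}

The next lemma is a local form of L\'evy's observation that a sum of independent variables is no more concentrated than its summands.

\begin{lemma}[Partial sums]\label{L2}
Let $Y,Y'$ be independent and $0<\delta<1$. There is a union $\mathcal U$ of at most $1/\delta$ balls of radius $4r$ such that
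\[
\P\{\|Y+Y'-x\|\le r,\ Y\notin\mathcal U\}\le\delta .
\]
\end{lemma}

\begin{proof}
Call $y$ heavy if $\P\{\|Y-y\|\le2r\}>\delta$. A set of heavy points at mutual distances greater than $4r$ has at most $1/\delta$ elements. The balls of radius $4r$ around a maximal such set cover all heavy points. Let $\mathcal U$ be their union.

Fix $y'$. The set of non-heavy $y$ with $\|y+y'-x\|\le r$ is either empty or contained in the ball of radius $2r$ around one of its own points. In both cases it contains $Y$ with probability at most $\delta$. Integrate over the law of $Y'$.
\end{proof}

\begin{lemma}[Splitting]\label{L3}
Let $V_1,\dots,V_m$ be independent and let $S,\ell\ge1$ be integers. Let $G$ be an event with $\P(G)\ge\pi>0$, on which $\|\sum_kV_k-x\|\le r$ and $\sum_k\|V_k\|\le2^\ell r$. Let $\lambda_{k,s}\ge0$ be constants with $\sum_{s=1}^S\lambda_{k,s}=1$ for each $k$. Then there is an event $G'\subset G$ with $\P(G')\ge(\pi/(2S\ell))^{S\ell+1}$ such that
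\[
\Big\|\sum_{s=1}^S\sum_{k=1}^m\lambda_{k,s}V_k(\omega_s)-x\Big\|\le11Sr\qquad\text{for all }\omega_1,\dots,\omega_S\in G'.
\]
\end{lemma}

\begin{proof}
By binary expansion there are sets $T_{s,j}\subset\{1,\dots,m\}$ with
\[
0\le\lambda_{k,s}-\sum_{j=1}^\ell2^{-j}\mathbf 1\{k\in T_{s,j}\}\le2^{-\ell}.
\]
Apply Lemma \ref{L2} to $Y_{s,j}=\sum_{k\in T_{s,j}}V_k$ and the complementary sum, with $\delta=\pi/(2S\ell)$. With probability at least $\pi/2$, the event $G$ occurs and each $Y_{s,j}$ lies in its union of balls. We can therefore choose one ball for each $(s,j)$ so that the event
\[
G'=G\cap\{\text{each }Y_{s,j}\text{ lies in its chosen ball}\}
\]
has probability at least $(\pi/2)\delta^{S\ell}\ge\delta^{S\ell+1}$.

On $G'$ the vector $X_s=\sum_k\lambda_{k,s}V_k$ is within $r$ of $\sum_j2^{-j}Y_{s,j}$. Two values of $X_s$ on $G'$ thus differ by at most $10r$. Finally, $\sum_sX_s(\omega_1)=\sum_kV_k(\omega_1)$ is within $r$ of $x$.
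\end{proof}

Let $\chi_t,\chi_t'$ be independent fair $\{0,1\}$-valued coins. We call deterministic vectors $v_1,\dots,v_m$ \emph{$(r,\kappa)$-flat} if
\[
\P\Big\{\Big\|\sum_t(\chi_t-\chi_t')v_t\Big\|\le r\Big\}\ge\kappa>0 .
\]

\begin{lemma}[Rounding]\label{L4}
Let $v_1,\dots,v_m$ be $(r,\kappa)$-flat, and let $\ell\ge1$ be an integer with $m\le2^\ell$ and $\sum_t\|v_t\|\le2^\ell r$. Put $T=\lceil6\ell^2\log(1/\kappa)\rceil+1$. Let $B_t$ be independent Bernoulli variables with means $\lambda_t\in[0,1]$.

With probability at least $e^{-(\ell+1)T}$, there exist a set $E\subset\{t:0<\lambda_t<1\}$ with $|E|\le T$ and numbers $\theta_t\in2^{-\ell}\mathbb Z\cap(0,1)$, $t\in E$, such that
\[
\Big\|\sum_t\lambda_tv_t-\sum_tB_tv_t-\sum_{t\in E}\theta_tv_t\Big\|\le7\ell r .
\]
\end{lemma}

\begin{proof}
Let $J\subset\{1,\dots,m\}$. Conditioning on all the coins except $(\chi_t)_{t\in J}$ shows that $\sum_{t\in J}\chi_tv_t$ lies in some ball of radius $r$ with probability at least $\kappa$. Hence
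\begin{equation}\label{hered}
\P\Big\{\Big\|\sum_{t\in J}(\chi_t-\chi_t')v_t\Big\|\le2r\Big\}\ge\kappa^2\qquad\text{for every }J .
\end{equation}

We generate the $B_t$ gradually. First round each $\lambda_t$, independently and without bias, to an adjacent multiple of $2^{-\ell}$. This moves $\sum_t\lambda_tv_t$ by at most $r$. Then, for $j=\ell,\ell-1,\dots,1$, perform the following move $3\ell$ times: using fresh coins, add $2^{-j}(\chi_t-\chi_t')$ to every coordinate $t$ that is currently an odd multiple of $2^{-j}$.

The coordinates are independent martingales in $[0,1]$, and those starting at $0$ or $1$ never move. Call their final values $\theta_t$, and let the $B_t$ be conditionally independent Bernoulli variables with means $\theta_t$. The $B_t$ then have the required joint law.

By \eqref{hered}, with probability at least $\kappa^{6\ell^2}\ge e^{1-T}$, each move at each stage $j$ changes the weighted sum by at most $2^{1-j}r$. In that case
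\[
\Big\|\sum_t(\lambda_t-\theta_t)v_t\Big\|\le r+6\ell r .
\]

Let $E=\{t:0<\theta_t<1\}$. A coordinate that enters stage $j$ as a multiple of $2^{-j}$ leaves it as a multiple of $2^{1-j}$, except with probability at most $8^{-\ell}$. By independence,
\[
\P\{|E|\ge T\}\le(m\ell8^{-\ell})^T\le e^{-T}.
\]
So, with probability at least $e^{1-T}-e^{-T}\ge e^{-T}$, all the moves are small and $|E|<T$. Given such a history, $B_t=0$ for all $t\in E$ with probability at least $2^{-\ell T}$. Then $\sum_t\theta_tv_t=\sum_tB_tv_t+\sum_{t\in E}\theta_tv_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $L=\log N$ and $\rho=R+I\in[1,2N]$. All implied constants are absolute. Since $L\ge\log3>1$, constant factors can be absorbed in $L^{O(1)}$.

To keep track of total masses, replace $\BB$ by $\BB\times\mathbb R^I$ with norm $\max(\|u\|,|y|_1)$. Replace $\psi_i$ by $(\psi_i,Ne_i)$, where $e_i$ is the $i$-th unit vector, and $x$ by $(x,N\sum_ie_i)$. Neither the hypothesis nor the conclusion changes.

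\medskip\noindent\emph{Plans.} A \emph{plan} consists of the following deterministic data:
\begin{itemize}
\item a weight sequence $\beta$, whose indices $k\ge1$ are called dishes and may have weight zero;
\item dust weights $w_1^0,\dots,w_I^0\in[0,1]$;
\item finitely many tables $t$, each with a group $i(t)$ and a weight $w_t>0$, and each either \emph{free} or \emph{tied} to a prescribed dish.
\end{itemize}
The \emph{type} of a free table is the pair $(i(t),w_t)$.

To run a plan, draw atoms $\phi_k$ i.i.d.\ from $H_0$. Independently, give the free tables i.i.d.\ labels $d_t$ with law $\beta$. The label of a tied table is its dish. Set $Z_t=\phi_{d_t}$ if $d_t\ge1$, and draw $Z_t$ afresh from $H_0$ if $d_t=0$. The output is
\begin{equation}\label{out}
X=\beta_0\int\Psi\,dH_0+\sum_{k\ge1}\beta_k\Psi(\phi_k)+\sum_tv_t,
\end{equation}
where $\Psi=\sum_iw_i^0\psi_i$ and $v_t=w_t\psi_{i(t)}(Z_t)$. Note that $\|\Psi\|\le N^2$. Equivalently, $X=\sum_i\int\psi_i\,d\tilde p_i$, with
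\[
\tilde p_0=\beta_0H_0+\sum_{k\ge1}\beta_k\delta_{\phi_k},\qquad
\tilde p_i=w_i^0\tilde p_0+\sum_{t:\,i(t)=i}w_t\delta_{Z_t}.
\]
The total mass $\mu_i$ of $\tilde p_i$ is deterministic and need not be one.

Call a plan \emph{good} if
\[
\P\{\|X-x\|\le r\}\ge\pi\qquad\text{with}\qquad1\le r\le L^{O(1)},\quad\log(1/\pi)\le L^{O(1)}\rho .
\]
In particular $\log(1/\pi)\le N^{O(1)}$. We construct a bounded number of good plans in succession, and the constants for each depend only on those for its predecessor.

Throughout, $r$ and $\pi$ refer to the current plan, and $M$ is a bound on its number of free tables with $1\le M\le N^{O(1)}$. We take an integer $\ell=O(L)$ with $2^\ell\ge\max(M,N^2)$. The plans of Steps 1--3 have $\mu_i\le1$, so the norms of the terms in \eqref{out} add up to at most $N^2$. To \emph{truncate} $w\in(0,1]$ to $S$ digits means to replace it by the largest multiple of $2^{-S}$ strictly below $w$.

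\medskip\noindent\emph{Step 1: small tables become dust.}
There are fixed values of $\beta,q_1,\dots,q_I$ given which $\|X-x\|\le1$ has probability at least $e^{-R}$. Fix them. Call a table of group $i$ small if its weight $q_{i,j}$ is less than $\eta$.

Apply Lemma \ref{L1}, conditioning on $p_0$ and on the locations of the other tables. The centred terms are
\[
q_{i,j}\Big(\psi_i(Z_{i,j})-\int\psi_i\,dp_0\Big),\qquad q_{i,j}<\eta,
\]
and we may take $v=4N^3\eta$. Choose $\eta=N^{-O(1)}$ with $e^{-1/(2v)}\le e^{-R}/2$. The vector $\bar X$ is the output of the plan in which the small weights of each group are added to its dust weight. This plan is good. It has at most $I/\eta$ free tables and no tied ones.

\medskip\noindent\emph{Step 2: few types of tables.}
Choose $S=O(L)$ with $MN2^{-S}\le1$. Truncate the $w_t$ to $S$ digits and delete the tables of weight zero. This moves $X$ by at most one, so the plan stays good. Now $w_t=\sum_{s=1}^Sw_{t,s}$ with $w_{t,s}\in\{0,2^{-s}\}$.

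With probability at least $\pi/2$, the atoms $\phi=(\phi_k)$ satisfy $\P\{\|X-x\|\le r\mid\phi\}\ge\pi/2$. Fix such a $\phi$. The $v_t$ are then independent, and the other terms of \eqref{out} are constant. Subtract these constants from $x$ and apply Lemma \ref{L3} to the $v_t$, with $\lambda_{t,s}=w_{t,s}/w_t$. Take $S$ conditionally independent copies $(Z_t^{(s)})_t$ of the table locations. They all fall in $G'$ with probability at least $(\pi/(4S\ell))^{S(S\ell+1)}$, and then
\[
\Big\|\int\Psi\,d\tilde p_0+\sum_{t,s}w_{t,s}\psi_{i(t)}(Z_t^{(s)})-x\Big\|\le11Sr .
\]
Hence the plan with free tables $(t,s)$ of weights $w_{t,s}>0$ is good. It has $O(IL)$ types.

\medskip\noindent\emph{Step 3: small dishes become dust.}
Call dish $k$ small if $\beta_k<\eta$, where $\eta=N^{-O(1)}$ is now chosen so that
\[
e^{-1/(8N^4\eta)}\le\pi/2,\qquad2N^2M\eta\le1,\qquad M^2\eta\le e^{-1}.
\]
Let $\hat X$ be \eqref{out} with $\beta_k\Psi(\phi_k)$ replaced by $\beta_k\int\Psi\,dH_0$ for every small $k$.

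Given the labels, the $Z_t$ and the atoms of the large dishes, the atoms of the small dishes selected by no table are i.i.d.\ $H_0$. Lemma \ref{L1} applies to their terms with $v=4N^4\eta$. At most $M$ small dishes are selected, and replacing their terms moves the sum by at most $2N^2M\eta$. Thus
\[
\P\{\|\hat X-x\|\le r+2\}\ge\pi/2 .
\]

Order the tables. Call a table a repeat if its label is a small dish selected by an earlier table. Given the earlier labels, this has probability at most $M\eta$. With $J=\lceil\log(4/\pi)\rceil$, the probability of $J$ or more repeats is at most $(M^2\eta)^J\le\pi/4$.

The \emph{pattern} of the labels is the list of pairs formed by a repeat and the first table with the same label. There are at most $(M^2+1)^J$ patterns with fewer than $J$ repeats. So there is one of them, say $P$, with
\begin{equation}\label{patt}
\P\{\|\hat X-x\|\le r+2,\ \text{the pattern is }P\}\ge\frac\pi4(M^2+1)^{-J}.
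\end{equation}

Define a new plan by deleting the small dishes and adding their weights to $\beta_0$. For each block of two or more tables that share a small dish according to $P$, create a dish of weight zero and tie these tables to it.

In the old plan, relabel the remaining tables by writing $0$ in place of any small dish. The relabelled vector has the law of the free labels in the new plan. Given any old labels with pattern $P$, the law of $\hat X$ is that of the new output given the relabelled vector. Indeed, a small dish selected once supplies an independent draw from $H_0$ that appears nowhere else in $\hat X$. So the new output lies within $r+2$ of $x$ with probability at least the right side of \eqref{patt}.

The new plan is therefore good. It has $K\le N^{O(1)}$ dishes, each of weight zero or at least $\eta$. It has at most $2J\le L^{O(1)}\rho$ tied tables, all attached to dishes of weight zero.

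\medskip\noindent\emph{Step 4: few dish weights.}
Choose $S=O(L)$ with $2^{-S}\le\eta/(2M)$ and $2N^2K2^{-S}\le1$. Truncate the positive dish weights to $S$ digits and add the remainders to $\beta_0$. Every label vector keeps at least a fraction $(1-1/(2M))^M\ge1/2$ of its probability. For fixed labels and locations, $X$ moves by at most one. So the plan stays good, and now
\[
\beta_k=\sum_{s=1}^S\beta_{k,s},\qquad\beta_{k,s}\in\{0,2^{-s}\},\qquad k\ge1 .
\]

\emph{(a) Poissonization.} Replace the number $m_\tau\ge1$ of free tables of each type $\tau$ by an independent Poisson variable with mean $m_\tau$. Let $G$ be the event that all these variables equal their means and $\|X-x\|\le r$. There are $O(IL)$ types, so
\[
\P(G)\ge\pi\prod_\tau(e\sqrt{m_\tau})^{-1}\ge\exp\{-L^{O(1)}\rho\}.
\]
The numbers of free tables with type $\tau$ and label $k$ are now independent Poisson variables with means $m_\tau\beta_k$. For each dish of positive weight put
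\[
V_k=\beta_k\Psi(\phi_k)+\sum_{t:\,d_t=k}v_t,
\]
and let $V_0$ be the sum of the remaining terms in \eqref{out}. These vectors add up to $X$. They are independent, because tied tables use only dishes of weight zero.

\emph{(b) Flatness.} Toss a fair coin $\chi_t$ for each free table and set $Y=\sum_t\chi_tv_t$. By the colouring property of Poisson processes, $Y$ and $X-Y$ are independent given $\phi$. For each fixed $\phi$, apply Lemma \ref{L2} with $\delta=\P(G)/4$, where $\P(G)$ is the unconditional probability.

Consider a realization of the tables for which the coins put $Y$ in $\mathcal U$ with probability at least $1/2$. One of the balls then has probability at least $\delta/2$, so the vectors of the free tables are $(8r,\delta^2/4)$-flat. By Markov's inequality, the other realizations in $G$ have probability at most $2\delta$ given $\phi$. Therefore the event
\[
G_1=G\cap\{\text{the vectors of the free tables are }(8r,\delta^2/4)\text{-flat}\}
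\]
has probability at least $\P(G)/2$.

\emph{(c) Splitting the dishes.} Apply Lemma \ref{L3} to the $V_k$ and $G_1$. Use $\lambda_{k,s}=\beta_{k,s}/\beta_k$ for the dishes of positive weight, and $\lambda_{0,s}=\mathbf 1\{s=1\}$. Take $S$ independent copies of the whole Poissonized plan, atoms included. With probability at least $\exp\{-L^{O(1)}\rho\}$ they all lie in $G'\subset G_1$, and then
\[
\tilde X=\sum_{s,k}\lambda_{k,s}V_k^{(s)}\qquad\text{satisfies}\qquad\|\tilde X-x\|\le11Sr .
\]

In copy $s$, retain each free table with label $k$ independently with probability $\lambda_{k,s}$. Let $X'$ be obtained from $\tilde X$ by replacing the coefficient $\lambda_{d_t,s}$ of each free table by the indicator that it is retained.

Unconditionally, the numbers of retained tables with type $\tau$ and label $k\ge1$ in copy $s$ are independent Poisson variables with means $m_\tau\beta_{k,s}$. The coefficient of $\Psi(\phi_k^{(s)})$ is $\beta_{k,s}$. Thus $X'$ is the output of the Poissonized plan whose dishes of positive weight are the pairs $(k,s)$ with $\beta_{k,s}=2^{-s}$. Its dust weights, $\beta_0$, tied tables and dishes of weight zero are unchanged.

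\emph{(d) Correcting the thinning.} Condition on copies lying in $G'$, and apply Lemma \ref{L4} to the free tables of each copy. Here $\kappa=\delta^2/4$, so $T\le L^{O(1)}\rho$. With conditional probability at least $e^{-S(\ell+1)T}$, the vector $\tilde X$ is within $56S\ell r$ of $X'$ plus a sum of at most $ST$ terms of the form
\[
\theta\,w\,\psi_i(\phi_k^{(s)}).
\]
In each term $\theta\in2^{-\ell}\mathbb Z\cap(0,1)$, $(i,w)$ is a type, and $(k,s)$ is a dish of the new plan. The last fact holds because the corrections involve only tables with $0<\lambda_{d_t,s}<1$.

Each term has $N^{O(1)}$ possible descriptions. So there are at most $\exp\{L^{O(1)}\rho\}$ possible lists of terms. Fix a list that works with the largest probability, and add its terms to the plan as tied tables of weights $\theta w$.

With probability at least $\exp\{-L^{O(1)}\rho\}$, the output is now within $L^{O(1)}$ of $x$ and there are at most $SM$ free tables. The same lower bound holds conditionally on some value of the vector of type counts with total at most $SM$. Given these counts the free labels are i.i.d., so we have an ordinary good plan again. It has:
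\begin{itemize}
\item $N^{O(1)}$ dishes, with $O(L)$ distinct weights;
\item $N^{O(1)}$ free tables, of $O(IL)$ types;
\item at most $L^{O(1)}\rho$ tied tables.
\end{itemize}

\medskip\noindent\emph{Step 5: realization under $Q^*$.}
The added coordinates give $N\sum_i|\mu_i-1|\le r$. Divide the weights of group $i$ by $\mu_i$, or set $w_i^0=1$ if $\mu_i=0$. This moves $X$ by at most $N\sum_i|\mu_i-1|$. So the plan stays good, and each $\tilde p_i$ is now a probability.

Arrange the plan in rooms. For $\tilde p_0$, room $0$ is the dust, and there is one room for each dish weight that occurs, zero included. For $\tilde p_i$ with $i\ge1$, room $0$ is the dust, and there is one room for each type that occurs and one for each tied table. Let $J_i$ be the number of rooms of $\tilde p_i$, and $\gamma_{i,b}$ the total weight of room $b$. Then $\sum_{i=0}^IJ_i\le L^{O(1)}\rho$, and every room has size $N^{O(1)}$.

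Let $\epsilon=1/(4MN^2)$. Under $Q^*$, consider the event that, for $0\le i\le I$, the rooms $1,\dots,J_i-1$ of $p_i$ have the sizes prescribed by the plan, and
\[
\frac{\epsilon}{2J_i}<W_{i,b}-(1-\epsilon)\gamma_{i,b}<\frac\epsilon{J_i},\qquad0\le b<J_i .
\]
The first $J$ stick-breaking weights have density $\prod_{b<J}(1-\sum_{b'<b}W_{b'})^{-1}\ge1$ on the set where they are positive with sum less than one. Each prescribed size has probability at least $N^{-O(1)}$. So this event has probability at least $\exp\{-L^{O(1)}\rho\}$.

Fix weights and sizes in this event. Identify the dishes and tables of the plan with those in the corresponding rooms, and label $0$ with the dust of $p_0$. Each label vector of the free tables has at least $(1-\epsilon)^M\ge1/2$ times its probability under the plan. Each dish of the plan has weight at least $N^{-O(1)}$ in $p_0$. Hence, independently, all the tied tables select their prescribed dishes with probability at least $\exp\{-L^{O(1)}\rho\}$. Given such labels, the atoms and table locations have the same law as in the plan.

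Form $\tilde p_0,\dots,\tilde p_I$ from these atoms and locations. Then
\[
p_0\ge(1-\epsilon)\tilde p_0,\qquad p_i\ge(1-\epsilon)^2\tilde p_i,\quad i\ge1 .
\]
So $p_i-\tilde p_i$ has total variation norm at most $4\epsilon$, and $\sum_i\int\psi_i\,dp_i$ is within $4\epsilon NI\le1$ of the output of the plan. Finally, $p_i\ge W_{i,0}W_{0,0}H_0\ge N^{-O(1)}H_0$. Since the plan is good, the theorem follows.
\end{proof}

\subsection{Proofs of the results in Section \ref{S4}}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $Q\in\SH(H_0)$. Put $R=\CC(Q)+1$ and $N=2n+1$. Since $\Delta\le2n$, we have $R\le N$. For $u=(u_1,\dots,u_I)\in(L^1)^I$ let
\[
\Phi(u)=\sum_in_i\int\frac{u_i^2}{g_i+|u_i|},\qquad\|u\|=\inf\{t>0:\Phi(u/t)\le4R\},
\]
with $0/0=0$. The function $\Phi$ is even and convex, and $\Phi(tu)\le t^2\Phi(u)$ for $t\ge1$. Moreover $\Phi(u)\le\sum_in_i\|u_i\|_1$, and Cauchy--Schwarz gives $\|u_i\|_1^2\le(1+\|u_i\|_1)\Phi(u)$. So $\|\cdot\|$ is an equivalent norm on the separable Banach space $(L^1)^I$.

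Let $\psi_i(z)$ have $f(\cdot|z)$ in coordinate $i$ and zero elsewhere, and let $x=(g_1,\dots,g_I)$. Then $\|\psi_i\|\le n$ and $X=(f_{p_1},\dots,f_{p_I})$. For numbers $f,g\ge0$,
\[
\tfrac12(g+|f-g|)\le(\sqrt f+\sqrt g)^2\le4(g+|f-g|),
\]
and therefore $\Phi(X-x)/4\le\Delta\le2\Phi(X-x)$. By Proposition \ref{P1}(i), $Q\{\|X-x\|\le1\}\ge e^{-R}$. Theorem \ref{T1} now gives
\begin{equation}\label{E}
Q^*(E)\ge e^{-A(R+I)},\qquad E=\{\Delta\le8A^2R,\ f_{p_i}\ge N^{-c}f_{H_0}\text{ for all }i\}.
\end{equation}
Hence $\CC(Q^*)\le8A^2R+A(R+I)$. Taking the infimum over $Q$ proves (i).

For (ii) we use a truncation in the manner of Wong and Shen (1995). Let $\varphi(u)=u\log u-u+1$ and $\Lambda=N^{2(c+2)/a}$. The function $s\mapsto\varphi(s^2)$ vanishes together with its derivative at $s=1$, and has second derivative $4+4\log s$. So
\[
\varphi(u)\le(2+\log\Lambda)(\sqrt u-1)^2\qquad\text{for }u\le\Lambda .
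\]
For $u>\Lambda$ we have $\varphi(u)\le u\log u\le(2/a)\Lambda^{-a/2}u^{1+a}$. On $E$, condition \eqref{W} thus gives
\[
KL(g_i,f_{p_i})=\int f_{p_i}\varphi(g_i/f_{p_i})\le(2+\log\Lambda)h^2(g_i,f_{p_i})+\frac2{an}.
\]
For $0<t\le1$, Jensen's inequality for $Q^*(\cdot\mid E)$ and \eqref{E} yield
\begin{equation}\label{evid}
-\E\log\int\CL^tdQ^*\le A(R+I)+8(2+\log\Lambda)A^2R+\frac2a .
\end{equation}
Taking $t=1$ bounds $\CR(Q^*)$, as in Barron (1999).

For the tempered posterior we argue as in Zhang (2006). For fixed $(p_i)$,
\[
\E\CL^{1/2}=\prod_i\big(1-h^2(g_i,f_{p_i})/2\big)^{n_i}\le e^{-\Delta/2}.
\]
By Jensen's inequality,
\[
0\ge\log\E\int e^{\Delta/2}\CL^{1/2}dQ^*\ge\E\log\int\CL^{1/2}dQ^*+\tfrac12\CS_{1/2}(Q^*).
\]
So $\CS_{1/2}(Q^*)$ is at most twice the right side of \eqref{evid}.

Under $\fu'$, any set of at most $n$ customers in room $0$ occupies distinct tables with probability at least $\P\{\nu_0\ge n^2\}/2=1/(2n^2)$. Hence $\fu'\ge\fu/(2n^2)$ on partitions of at most $n$ objects. Condition on the seating in each restaurant and on the partition of tables into dishes, as in Bassetti et al.\ (2018, Section 3.2). This writes the marginal likelihood as a sum of products of $I+1$ EPPF values, with non-negative coefficients that do not depend on the EPPFs. Therefore
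\[
\CR(Q')\le\CR(Q^*)+(I+1)\log(2n^2).
\]
Take the infimum over $Q$ and choose $c_1$ large enough. The last inequality in (ii) is Proposition \ref{P1}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Taking $\beta_0=1$ in Definition \ref{defH} gives independent groups with arbitrary EPPFs. This proves the first bound. Taking $q_{i,0}=1$ gives $p_i=p_0$ for all $i$. In that case
\[
\Delta\le2nh^2(g,f_{p_0})+2\sum_in_ih^2(g_i,g),
\]
and the second bound follows from $\E e^{-2U}\ge(\E e^{-U})^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Let $g_1$ be Bernoulli with mean $w$. Take $p_1=p_0$ with two atoms of weights $w$ and $1-w$. Then $\Delta=0$ with probability at least $1/4$. For any prior $Q$, since $\Delta\ge n(w-p_1\{1\})^2$, Fubini's theorem gives $\int_0^1e^{-\CC(Q)}dw\le2/\sqrt n$.
\end{proof}

\subsection{Proofs of the results in Section \ref{S5}}

\begin{lemma}\label{L5}
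Let the groups be independent given $p_0$ under $Q$. For each $i$, let $E_i$ be an event determined by the data of group $i$, with true probability at least $7/8$. Suppose that, for every $p_0$, at least half of the $E_i$ have conditional probability at most $e^{-b}$ under the model. Then $\CR(Q)\ge(b/8-2)I$.
\end{lemma}

\begin{proof}
Let $F$ be the event that at least $3I/4$ of the $E_i$ occur. By Markov's inequality its true probability is at least $1/2$. Under the model it has probability at most $2^Ie^{-bI/4}$. Since $\CR(Q)$ is the Kullback--Leibler divergence between the two laws of the data, data processing gives $\CR(Q)\ge\frac12(bI/4-I\log2)-\log2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P3}]
Consider the competitor with top weights $g(1),\dots,g(I)$, in which each group has dust $1/2$ and one table of weight $1/2$. With probability at least $I^{-I}(2I)^{-I}$, we have $\phi_k=k$ for all $k$ and the table of group $i$ selects dish $i$ for all $i$. Then $\Delta=0$. So $\CC_{\min}\le2I\log(2I)$. Condition \eqref{W} holds with $a=1$, and Theorem \ref{T2} gives the upper bound.

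For the lower bound, let $E_i$ be the event that between $m/3$ and $2m/3$ observations of group $i$ equal $i$, and that the others are all distinct. Its true probability tends to one, uniformly in $i$ and $g$. For every $p_0$, at least half of the groups have $p_0(i)\le2/I$. Fix such a group and put $s=\lceil\epsilon m/\log m\rceil$, with $\epsilon>0$ to be chosen.

Given the seating, the occupied tables receive i.i.d.\ values from $p_0$. The probability that $s$ or more of them receive the value $i$ is at most $(2m/I)^s\le e^{-\epsilon m}$. Otherwise, $E_i$ implies that at most $s$ tables have more than one customer, and that the number $t$ of tables satisfies
\[
m/3+1\le t\le2m/3+s .
\]

Given $t$, the table sizes in uniformly random order form a composition $(m_1,\dots,m_t)$ of $m$, with probability proportional to $\prod_j\zeta_{m_j}$, where $\zeta_k=(1-\sigma)_{k-1}/k!$. We have $\zeta_1=1$ and $m^{-C}\le\zeta_k\le m^C$ for $k\le m$, with $C$ depending only on $\sigma$. For large $m$, the compositions with at most $s$ parts larger than one have total weight at most
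\[
m^{(C+2)s}\le e^{2(C+2)\epsilon m}.
\]

To bound the normalizing constant from below, let $\gamma=\min\{1/10,\zeta_2/(3e)\}$ and $u=\lfloor\gamma m\rfloor$. Take $u$ of the first $t-1$ parts equal to two and the others equal to one. The last part is $m-t+1-u$, which is positive for large $m$. These compositions have total weight at least
\[
\binom{t-1}{u}\zeta_2^u\,m^{-C}\ge\Big(\frac{\zeta_2}{3\gamma}\Big)^um^{-C}\ge e^um^{-C}.
\]
Choose $\epsilon=\gamma/(4(C+2))$. The conditional probability of $E_i$ is then at most $e^{-\epsilon m/2}$ for large $m$, and Lemma \ref{L5} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P4}]
Since $g(y)/H_0(y)\le2y^2$, condition \eqref{W} holds for large $n$ with any fixed $a\in(0,1]$ such that $2a<1/\alpha-1$. Consider the competitor with $p_i=p_0$, top weights $g(1),\dots,g(K)$ for $K=\lceil n^\alpha\rceil$, and the rest in dust. With probability at least $(K+1)^{-2K}$, we have $\phi_y=y$ for all $y\le K$. Then $\Delta\le2n\sum_{y>K}g(y)\le C_\alpha K$. Theorem \ref{T2} gives the upper bound.

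For the lower bound, fix $\epsilon\le1/10$. Let $k$ be the largest integer with $mg(2k)\ge\epsilon^{-4}$, so that $k$ is of order $m^\alpha$. Say that $j\le k$ is \emph{fitted} in group $i$ if, for both $y=2j-1$ and $y=2j$, the count of $y$ is within $\epsilon mg(y)$ of $mg(y)$. Let $E_i$ be the event that at least $k/2$ indices are fitted. By the Chebyshev and Markov inequalities, its true probability is at least $1-4\epsilon^2\ge7/8$.

Now fix $p_0$. Given $p_i$, replace the counts by independent Poisson variables with means $mp_i(y)$. The original probability of $E_i$ is at most $e\sqrt m$ times the new one. If $|p_i(y)/g(y)-1|>3\epsilon$ and $y\le2k$, Chebyshev's inequality shows that the count of $y$ falls in its window with probability at most $\epsilon^2$. So, given $p_i$, the indices are fitted independently, with probabilities at most
\[
\epsilon^2+\mathbf 1\{\xi_j\in D_j\},\qquad\xi_j=\log\frac{p_i(2j)}{p_i(2j-1)},
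\]
where $D_j$ is a deterministic interval of length $O(\epsilon)$. Indices with $p_0(2j-1)p_0(2j)=0$ are never fitted and can be ignored.

If $\sigma=0$, the $p_i(y)$ are proportional to independent gamma variables with shapes at most $\theta$. If $\sigma>0$ and $\theta=0$, they are proportional to independent scaled positive $\sigma$-stable variables. In both cases the logarithms of these variables have densities bounded by a constant that does not depend on $p_0$. The $\xi_j$ are thus independent with uniformly bounded densities. For small $\epsilon$ it follows that
\[
\P(E_i\mid p_0)\le e\sqrt m\,2^k(C\epsilon)^{k/2}.
\]

For $\sigma>0$ and general $\theta>-\sigma$, the law of the weights is obtained from the case $\theta=0$ by a change of measure with density proportional to $T^{-\theta}$, where $T$ is the total stable mass (Pitman and Yor, 1997). This density has a finite moment of some order greater than one. By H\"older's inequality the last bound persists, raised to a fixed positive power and multiplied by a constant.

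In every case, a small enough $\epsilon$ gives $\P(E_i\mid p_0)\le e^{-k}$ for large $m$. Lemma \ref{L5} completes the proof.
\end{proof}

\end{document}
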